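# Critical Trajectories and Minima in the Yank-Control Model of Human Movement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hagler's optimal control model of human movement charges for the squares of the muscle forces and of their time-derivatives, the yanks. Its trajectories are computed as critical points of the cost, in the expectation that they are minima. We ask which mechanical systems justify this expectation, and give three answers for points of constant mass under a smooth, position-dependent load. If the load is defined everywhere and has bounded derivative, every critical trajectory is a minimum if and only if the load is affine. Near a stable equilibrium of a conservative load, critical trajectories of amplitude $\delta$ are global minima up to durations of order $\delta^{-2k}$, and this order is sharp, provided the equilibrium is sufficiently nonresonant and its Birkhoff normal form is first nonlinear at degree $k+1$ in the actions. For one degree of freedom with a stable equilibrium, all small critical trajectories are global minima if and only if the small free oscillations share one period; unless the load is linear, some critical trajectories with arbitrarily small muscle forces are not global minima. We finally show that Hagler's swing leg, without its small-angle approximation, has saddles and arbitrarily many local minima for suitably short, slow steps.

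## 1 Introduction

Optimal control models explain the regularity of human movement by supposing that movements minimize a cost. Well-known costs include the squared jerk and the squared rate of change of torque. [2, 3] Hagler [1] proposed a general model whose cost combines the squared muscle forces with the squared yanks. Trajectories in this model are found by solving the Euler-Lagrange equations. Hagler notes, after Eq. (8) of [1], that this produces only a critical point, and expects that for most costs of interest the critical point is a minimum.

We ask for which bodies this is true. The answer depends on the *load*, the force the muscles must supply to hold a given pose. When the load is affine in the pose, the cost is convex and there is no difficulty. This covers the walking model of [1], in which gravity has been linearized, and horizontal single-joint movements. [4] We show that the property is lost under any nonlinearity of bounded slope. Small movements retain it for a limited time, whose order we determine. That time is set by the dependence of the free frequencies on the amplitude. For a single joint it is unlimited exactly when the free oscillations are isochronous.

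Earlier work on the optimality of critical trajectories treats linear-quadratic problems, [5] generic uniqueness of minimizers, [6] sufficient conditions at a fixed duration, [7] and long movements near an equilibrium at which the optimality system is hyperbolic. [8] A hanging limb is nonlinear, and its optimality system is not hyperbolic. We know of no earlier characterization of the loads for which critical trajectories are minima, nor of the sharp time scale.

The form of our question comes from Hopf's theorem that a two-torus without conjugate points is flat, and from its analogues for the plane and for the classical action. [9-11] It is also known that nonlinear tracking problems lose uniqueness for suitably chosen targets; [12, 13] the cost in [1] has no target to choose. In Sec. 5 we borrow from orbital mechanics the idea that slow control of an oscillation defines an averaged metric. [14, 15]

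We first fix the model and two tools (Sec. 2). We then treat unrestricted movements (Sec. 3), small movements (Sec. 4), and a single degree of freedom (Sec. 5). We finish with walking gait (Sec. 6). The longer estimates are in the appendices.

## 2 Optimal Control Model

We state the model, derive an exact formula comparing a critical trajectory with its competitors, and describe how we construct critical trajectories that are not optimal.

*2.1 Terminology & Notation*

After the masses are absorbed into the coordinates, the pose $x(t)\in\mathbb R^n$ and the muscle force $F(t)$ are related by

$$F=\ddot x+G(x), \tag{1}$$

where the load $G$ is smooth. A *free motion* has $F=0$. The cost, Eq. (6) of [1], is

$$J[x]=\|F\|^2=\int_0^T\sum_j\left(\alpha_j\dot F_j^2+\varepsilon_jF_j^2\right)dt,\qquad \alpha_j,\varepsilon_j>0. \tag{2}$$

We treat $\alpha$ and $\varepsilon$ as diagonal matrices. We write $(\cdot,\cdot)$ for the inner product of $\|\cdot\|$, and $\|\cdot\|_p$ for the $L^p$ norm.

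Trajectories lie in the Sobolev space $H^3$. Their *boundary data* are $T$ and the values of $x,\dot x,\ddot x$ at both ends, and we compare only trajectories with equal data. A trajectory is *optimal* if it is a global minimum of $J$. A *saddle* is a critical trajectory that is not a local minimum in $H^3$. The *state* is $(x,\dot x)$, and the *amplitude* is $\max_t|(x,\dot x,\ddot x)|$.

The positive constants $c$ and $C$ may change from line to line. We fix a smooth function $\beta\ge0$ with integral one and support in $(1/3,2/3)$.

*2.2 Critical Trajectories*

Critical trajectories are the smooth solutions of (1) together with

$$\lambda=\varepsilon F-\alpha\ddot F,\qquad \ddot\lambda+G'(x)^{\mathrm T}\lambda=0. \tag{3}$$

Let $x$ be critical, and let a competitor $x+\xi$ have force $F+h$. Since $h$ vanishes at both ends, $(F,h)=\int\lambda\cdot h\,dt$. Integrating by parts and using (3), we obtain

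$$J[x+\xi]-J[x]=\|h\|^2+2\int\lambda\cdot\left(G(x+\xi)-G(x)-G'(x)\xi\right)dt. \tag{4}$$

For any trajectory, let $F_0$ solve $\alpha\ddot F_0=\varepsilon F_0$ with the same end values as $F$. It depends only on the boundary data. Both $\|F_0\|_1$ and $\|F_0\|_\infty$ are at most $C(|F(0)|+|F(T)|)$, and

$$F=F_0+u,\qquad J=\|F_0\|^2+\|u\|^2. \tag{5}$$

We call the origin a *stable equilibrium* if $G=\nabla V$, $V(0)=0$, $G(0)=0$, and $V''(0)$ is positive definite. Near it, $r=(|\dot x|^2+2V)^{1/2}$ is comparable to the size of the state. We have

$$|\dot r|\le|F|,\qquad \|F\|_1\le C\sqrt T\,\|F\|,\qquad \|F\|_\infty\le C\|F\|\ \text{ if } T\ge1. \tag{6}$$

A small state therefore stays small as long as $\|F\|_1$ is small.

*2.3 Constructing Critical Trajectories*

Our first tool turns a curve of states into a trajectory. If $\dot x=v+d_1$ and $\dot v=-G(x)+d_2$, then $x(t)$ has force $F=\dot d_1+d_2$. We call $x(t)$ the *lift* of the curve $(x,v)$.

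In any smooth coordinates on a compact set of states, the *defect* of a curve is its velocity minus the free vector field. If the defect and its first two derivatives are at most $e\le1$, then the lift has $|F|+|\dot F|\le Ce$, and its state is within $Ce$ of the curve. Curves that agree near both ends have lifts with equal boundary data.

Our second tool is a standard minimization and mountain-pass argument. [16, 17]

**Lemma 1.** *Fix boundary data and numbers $c_0\le c_1$. Suppose that $\{J\le c_1\}$ is bounded in $C^1$, and that the trajectories in $\{J\le c_0\}$ carry a label that is locally constant in the $C^1$ norm.*

*(i) Each label that occurs in $\{J<c_0\}$ is the label of a local minimum with $J<c_0$.*

*(ii) If two trajectories in $\{J<c_0\}$ with different labels are joined by a path in $\{J<c_1\}$, there is a saddle with $J<c_1$.*

*Proof.* By (1), the set $\{J\le c_1\}$ is bounded in $H^3$. Weak convergence in $H^3$ implies convergence in $C^2$, and $J$ is weakly lower semicontinuous. We can therefore minimize $J$ among the trajectories with a given label. This proves (i).

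For (ii), let $c$ be the infimum of $\max J$ over paths joining the two trajectories. Then $c_0\le c<c_1$. Suppose $J[x_m]\to c$ and $J'[x_m]\to0$, and pass to a weak limit $x$. Testing $J'[x_m]$ on $x_m-x$ gives $(F_m,F_m-F)\to0$, so the convergence is strong.

The deformation theorem ([16], Theorem II.3.4) now applies. Given a neighborhood $U$ of the critical points at level $c$, it provides $\eta>0$ and a deformation that fixes our two trajectories and maps $\{J<c+\eta\}$ into $\{J<c-\eta\}\cup U$. If there were no saddle at level $c$, we could take $U$ to be the interior of $\{J\ge c\}$. The two open sets would then be disjoint, so a deformed path would lie in $\{J<c-\eta\}$. This contradicts the definition of $c$. ∎

## 3 Unrestricted Movements

We first place no limit on the size or speed of a movement. The load need not be conservative.

*3.1 Affine Loads*

**Theorem 1.** *Let $G$ be smooth on $\mathbb R^n$ with $G'$ bounded, and fix $T>0$. If $G$ is affine, every critical trajectory is the only optimal trajectory for its boundary data. If $G$ is not affine, there is a saddle of duration $T$.*

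*Proof.* The first statement follows from (4). For the second, given a pose $x_0$ and a unit vector $e$, define

$$\mathcal A(x_0,e)=\int_{-\infty}^{\infty}\left(G'(x_0+s^2e/2)-G'(x_0)\right)e\,\frac{ds}{s^2}. \tag{7}$$

In Appendix 1 we construct, for each $\mu\in\mathbb R^n$, critical trajectories and variations $\xi$ depending on a parameter $\Lambda\to\infty$, such that

$$\|\ddot\xi+G'(x)\xi\|^2+\int\lambda\cdot G''(x)[\xi,\xi]\,dt\le\left(C_1+\mu\cdot\mathcal A+o(1)\right)\sqrt\Lambda. \tag{8}$$

Here $C_1$ does not depend on $\mu$. By (4), the left side is half the second variation of $J$. If $\mathcal A\ne0$, a suitable $\mu$ makes it negative, and we have a saddle.

Suppose instead that $\mathcal A$ vanishes identically. Then the bounded function $q(y)=G'(x_0+ye)e$ satisfies

$$\int_0^\infty\left(q(y+\sigma)-q(y)\right)\sigma^{-3/2}d\sigma=0\quad\text{for all }y.$$

Its mollifications satisfy the same equation and are Lipschitz. The operator on the left has Fourier multiplier $-2\sqrt\pi\,(-i\omega)^{1/2}$, which is smooth and nonzero for $\omega\ne0$. The Fourier transform of each mollification is thus supported at the origin, so $q$ is constant. Hence $G''(x_0)[e,e]=0$ for all $x_0$ and $e$, and $G$ is affine. ∎

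*3.2 Discussion*

The proof uses the yank term, which lets us prescribe $\lambda$ and $F$ independently at one instant. The saddles it produces are very fast and very large, so one might hope to exclude them by limiting the amplitude or the force. We examine these two limits next.

## 4 Small Movements

We now work near a stable equilibrium. Let $T_*(\delta)$ be the supremum of those $\tau$ for which every critical trajectory of amplitude at most $\delta$ and duration at most $\tau$ is optimal.

*4.1 Duration of Optimality*

Let $\omega_1,\dots,\omega_n$ be the frequencies of the linearized free motion. We say that the equilibrium has *order* $k\ge1$ if two conditions hold. First, $m\cdot\omega\neq0$ for all integer vectors with $0<\sum|m_j|\le2k+2$. Second, the Birkhoff normal form [18] of the energy is $\omega\cdot I+N(I)+O(|w|^{2k+3})$, where $N$ is a nonzero homogeneous polynomial of degree $k+1$. Here $w\in\mathbb C^n$ is a smooth coordinate on states and $I_j=|w_j|^2/2$. The free motion is then

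$$\dot w_j=-i\left(\omega_j+\partial_jN(I)\right)w_j+O(|w|^{2k+2}). \tag{9}$$

A generic equilibrium has order one. We call the equilibrium *linearizable* if the free motion is exactly $\dot w_j=-i\omega_jw_j$ in some smooth local coordinate.

**Theorem 2.** *(i) At a stable equilibrium of order $k$, for all small $\delta$,*

$$c\,\delta^{-2k}\le T_*(\delta)\le C\,\delta^{-2k}. \tag{10}$$

*Moreover, there is a saddle of amplitude at most $\delta$ and duration at most $C\delta^{-2k}$.*

*(ii) At a linearizable stable equilibrium, $T_*(\delta)=\infty$ for all small $\delta$.*

*(iii) Suppose $V$ is analytic and $|m\cdot\omega|\ge c|m|^{-\tau}$ for some $c,\tau>0$ and all nonzero integer vectors $m$. Then $T_*(\delta)=\infty$ for some $\delta>0$ if and only if the equilibrium is linearizable.*

We prove the lower bound in (10) and part (ii) in Appendix 2. Part (iii) follows from (i), (ii), and Rüssmann's theorem: under the hypotheses of (iii), an equilibrium whose normal form has no nonlinear terms is analytically linearizable. [19] It remains to construct the saddle.

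*4.2 Construction of the Saddle*

The idea is that a slight change of amplitude, held for a long time, adds whole oscillations at little cost.

Put $T=K\delta^{-2k}$, and let $\delta\to0$ with $K$ fixed. For a smooth curve $Z:[0,1]\to\mathbb C^n$, consider $w_j(t)=\delta e^{-i\omega_jt}Z_j(t/T)$. Write $I_j=|Z_j|^2/2$ and $D_j=Z_j'+iK\,\partial_jN(I)Z_j$. By (9), the defect is $(\delta/T)e^{-i\omega_jt}D_j+O(\delta^2/T)$. The lift therefore has

$$J\le C\left(\|D\|_\infty+o(1)\right)^2\delta^2/T, \tag{11}$$

with $C$ independent of $K$ and $Z$.

The Hessian of $N$ is not identically zero. After relabeling, we can choose $I^0$ with positive entries and a vector $e$ such that the first entry of $N''(I^0)e$ is $2\pi$. We use the curves $Z_j=\sqrt{2I_j}\,e^{-i\theta_j}$ with

$$I(s)=I^0+\frac qK\beta(s)e,\qquad \theta(s)=\int_0^s\left(K\nabla N(I)+\beta\varphi\right)ds.$$

They satisfy $\|D\|_\infty\le C(q/K+|\varphi|)$ and

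$$\theta(1)=K\nabla N(I^0)+qN''(I^0)e+\varphi+O(q^2/K).$$

Let $Z^0$ be the curve with $q=0$ and $\varphi=0$. Given a small $\eta>0$, Dirichlet's approximation theorem gives an integer $q\ge1$ for which $qN''(I^0)e$ is within $\eta$ of $2\pi\mathbb Z^n$. We take $K$ large, and then choose $|\varphi|\le2\eta$ so that the resulting curve $Z^1$ agrees with $Z^0$ near both ends. Their first components differ by $q$ turns. By (11), both lifts have $J\le C\eta^2\delta^2/T$.

Consider any trajectory with these boundary data and $J\le c\delta^2/T$. By (6) and (9), $|w_1|$ changes along it by at most $C\sqrt c\,\delta+CK\delta^2$. For a small $c$ independent of $K$, it follows that $w_1$ never vanishes. The total change of $\arg w_1$ is then a label in the sense of Lemma 1. We fix $\eta$ so that both lifts lie below this level.

By (11), the lifts of the convex combinations of $Z^0$ and $Z^1$ form a path on which $J=O(\delta^2/T)$. Lemma 1(ii) gives a saddle with a cost of this order, and by (6) its amplitude is $O(\delta)$. Replacing $\delta$ by a fixed multiple of itself completes the proof of Theorem 2. ∎

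## 5 One Degree of Freedom

For $n=1$ we need no condition on the normal form or on the growth of the load. We also find that no bound on the muscle force restores optimality.

**Theorem 3.** *Let $V$ be smooth on $\mathbb R$ with a stable equilibrium at the origin.*

*(i) $T_*(\delta)=\infty$ for some $\delta>0$ if and only if all sufficiently small free oscillations have the same period.*

*(ii) If $V$ is not quadratic, there is a sequence of non-optimal critical trajectories with bounded amplitudes and $\|F\|_\infty\to0$. Thus $T_*(\delta)=\infty$ for every $\delta$ if and only if $V$ is quadratic.*

We scale time and cost so that $V''(0)=1$ and $\alpha+\varepsilon=1$. Let $r_*\le\infty$ be maximal such that the free motions through the states $(0,r)$, $0<r<r_*$, are periodic. Let $\Omega(r)$ be their frequency and $\theta$ their phase.

*5.1 Unequal Periods*

Suppose $\Omega'(R)\ne0$ for some $R<r_*$. The curve

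$$r(t)=R+\frac qT\beta(t/T),\qquad \dot\theta=\Omega(r) \tag{12}$$

gains the phase $q\Omega'(R)+O(q^2/T)$ over the free oscillation at $r=R$. For large $T$, a bounded choice of $q$ makes this gain exactly $2\pi$. The lift then has the boundary data of the free oscillation. Its cost is $O(T^{-3})$, because the defect is $O(T^{-2})$.

By (6), trajectories with $J\le T^{-2}$ keep $r$ close to $R$, so the total change of $\theta$ is a label. Lemma 1(i) gives a local minimum with one extra oscillation. It is not optimal, since its cost is positive and the free oscillation costs nothing. As $T\to\infty$, its force tends to zero and its amplitude tends to that of the free oscillation.

This proves necessity in (i). It also proves (ii) unless $\Omega$ is constant.

*5.2 Equal Periods*

Suppose the small free oscillations have period $2\pi$. Let $\Phi_t$ be the free flow and $\ell(x,v)=x+iv$. Bochner's average [20]

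$$w=\frac1{2\pi}\int_0^{2\pi}e^{it}\,\ell\circ\Phi_t\,dt$$

has derivative $\ell$ at the origin and satisfies $w\circ\Phi_t=e^{-it}w$. The equilibrium is thus linearizable, and Theorem 2(ii) completes the proof of (i).

For (ii), we may now assume that $\Omega=1$ on $(0,r_*)$. If $r_*$ were finite, the free motion through $(0,r_*)$ would be periodic by continuity. Its neighbors would then be periodic as well, contrary to the definition of $r_*$. Hence $r_*=\infty$, and $y=\operatorname{sgn}(x)\sqrt{2V(x)}$ is a diffeomorphism of $\mathbb R$.

Write $x=y+P(y)$. Along a free oscillation,

$$y=r\cos\phi,\qquad \dot x=-r\sin\phi,\qquad dt=(1+P'(y))\,d\phi. \tag{13}$$

Thus $\int_0^{2\pi}P'(r\cos\phi)\,d\phi=0$ for all $r$, and Abel inversion shows that $P$ is even. This is the classical description of isochronous potentials. [21] Since $P'$ is odd and $1+P'>0$, we have $|P'|<1$. The potential is quadratic exactly when $P=0$.

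*5.3 The Cost of Changing Phase*

We compare two slow ways of shifting the phase of an oscillation by $\pi$. The first stops the oscillation and restarts it. The second keeps it going throughout. We show that the second is strictly cheaper at large amplitude whenever $P\neq0$.

Let $X(r,\theta)$ be the free motion with $X(r,0)=r+P(r)$ and $X_\theta(r,0)=0$. It is even in $\theta$, and $X(-r,\theta)=X(r,\theta+\pi)$. Let $\langle\cdot\rangle$ denote the average over $\theta$, and let $\Gamma=(\varepsilon-\alpha\partial_\theta^2)^{-1}$ act on $2\pi$-periodic functions. Define

$$a(r)=2r^{-2}\langle X_\theta\,\Gamma X_\theta\rangle,\qquad b(r)=2\langle X_r\,\Gamma X_r\rangle.$$

These are smooth, positive, even functions equal to one at $r=0$. By (13), $\langle X_\theta^2\rangle=r^2/2$. Since $X_\theta$ has mean zero and $\alpha+\varepsilon=1$, it follows that $a\le1$. We give the plane the smooth metric

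$$\frac{dr^2}{a}+\frac{r^2d\vartheta^2}{b}=d\sigma^2+\rho^2d\vartheta^2,\qquad \sigma(r)=\int_0^r\frac{dr}{\sqrt a},\qquad \rho=\frac r{\sqrt b}. \tag{14}$$

The main step is the following inequality, proved in Appendix 3:

$$\liminf_{R\to\infty}\int_0^R\frac{b-1}{r^2}\,dr\ \ge\ \frac{64}{3\pi}\int_0^\infty\frac{P(y)^2}{y^4}\,dy. \tag{15}$$

Along a line through the origin, $\rho$ is a Jacobi field. The function

$$\Theta(r)=\frac1r-\int_0^r\frac{ba^{-1/2}-1}{r^2}\,dr$$

satisfies $d\Theta/d\sigma=-\rho^{-2}$. Hence $\rho\Theta$ is a second Jacobi field, which is even and equals one at the origin.

If $P\ne0$, then (15) and $a\le1$ show that $\Theta(R)<0$ for some $R$. The diameter of the circle $r=R$ therefore contains two conjugate points in its interior, and some smooth curve joining its ends has length less than $2\sigma(R)$. Such a curve avoids the origin. We parameterize it by $s\in[0,1]$ so that it is constant near both ends and

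$$E=\int_0^1\left(r'^2/a+r^2\vartheta'^2/b\right)ds<4\sigma(R)^2.$$

Here $\vartheta(0)=0$, and $\vartheta(1)$ is an odd multiple of $\pi$.

Appendix 4 establishes two facts as $T\to\infty$. First, this curve and its mirror image $(r,-\vartheta)$ give two trajectories with equal boundary data, different total phases, and

$$TJ\to2E<8\sigma(R)^2. \tag{16}$$

Second, every trajectory with these data that passes through the state $(0,0)$ has

$$TJ\ge8\sigma(R)^2-o(1). \tag{17}$$

The total phase is therefore a label below a level lying between (16) and (17). Lemma 1(i) gives two distinct local minima of cost $O(1/T)$. By (6), their amplitudes are bounded and their forces tend to zero.

If either is not optimal, we are done. Otherwise, continue the first for a short time as a solution of (3), and then replace its part on $[0,T]$ by the second. The cost is unchanged. If the continuation were optimal, both trajectories would solve (3) and agree on an interval, so they would coincide. The continuation is therefore not optimal, and Theorem 3 is proved. ∎

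*5.4 Discussion*

There are three kinds of single joint. If the period is not constant near the equilibrium, optimality fails at every amplitude. If it is constant near the equilibrium and the load is nonlinear, optimality holds for small movements and fails for some larger ones. An example is given by $P(y)=(\sqrt{1+y^2}-1)/2$. Only a linear load gives optimality at all amplitudes.

## 6 Walking Gait

We return to the two-segment walker of [1], with no external force. We keep its assumption that the swing leg hangs from a uniformly moving torso, and we drop its small-angle approximation.

*6.1 Stance & Swing Legs*

We measure length in units of the leg length $L$ and time in units of $\sqrt{L/g}$. For the stance leg, $x$ is the position of the torso relative to the foot. For the swing leg, $x$ is the position of the foot relative to the torso. Eqs. (13) and (16) of [1] give

$$G_{sw}(x)=-G_{st}(x)=x\sqrt{1-x^2}.$$

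We consider legs within $30^\circ$ of the vertical, so that $|x|\le1/2$. In this range $1/\sqrt3\le G_{sw}'\le1$ and $|G_{sw}''|\le2$. By (4),

$$J[x+\xi]-J[x]\ge\|h\|^2-2\|\lambda\|_\infty\|\xi\|_2^2.$$

For the stance leg, $h=\ddot\xi-q\xi$ with $q\ge1/\sqrt3$. Multiplying by $\xi$ and integrating gives $\|h\|_2\ge\|\xi\|_2/\sqrt3$. A critical stance trajectory is therefore optimal within this range, whatever its duration, if $\|\lambda\|_\infty\le\varepsilon/6$.

The swing leg behaves differently. Since $G_{sw}=x-x^3/2+O(x^5)$, its frequency is $1-3I/8+O(I^2)$. The equilibrium has order one, and $T_*(\delta)$ is of order $\delta^{-2}$.

*6.2 Symmetric Walking Gait*

The failure occurs with the boundary data that [1] prescribes. If the step length is $2d$, then Eq. (54) of [1] reads

$$x(0)=-d,\quad x(T)=d,\quad \dot x(0)=\dot x(T)=-2d/T,\quad \ddot x(0)=\ddot x(T)=0. \tag{18}$$

**Theorem 4.** *For every integer $M\ge2$ there is a $K>0$ with the following property. For all sufficiently small $d$ and $T=K/d^2$, the swing cost with data (18) has at least $M$ local minima and at least one saddle, all of amplitude $O(d)$.*

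The proof is in Appendix 5.

*6.3 Discussion*

The linearized swing has exactly one critical trajectory. Theorem 4 shows that short steps alone do not preserve this property, because the relevant small parameter is $Td^2$. The swings in that theorem contain many oscillations, so they do not call the trajectories of [1] into question at ordinary cadences. They bear on slow or rhythmic movements, where a numerical solution of (3) cannot be assumed to be a minimum.

We have not treated damping or pose-dependent inertia. We also leave open whether Theorem 3(ii) extends to several degrees of freedom.

**Appendix 1**

We prove (8) on the interval $[-T/2,T/2]$. Solve (1) and (3) with

$$x(0)=x_0,\quad \ddot x(0)=\Lambda e,\quad \lambda(0)=\Lambda\mu,\quad \dot x(0)=\dot F(0)=\dot\lambda(0)=0.$$

The solution is even in $t$. Since $G'$ is bounded, it exists for all time. Gronwall's inequality bounds $\lambda/\Lambda$ in $C^2$, and $x/\Lambda$ and $F/\Lambda$ in $C^3$, uniformly for $\Lambda\ge1$. These bounds, and the $O$-terms below, may depend on $\mu$.

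Put $z=\dot x/(\Lambda t)$, $f=\dot F/(\Lambda t)$, $A=G'(x)$, and $B=A-A(0)$. Then $z(0)=e$, and $z$ and $f$ are bounded in $C^1$. Differentiating (1) gives $\frac d{dt}(t^2\dot z)=t^2(f-Az)$. Write $S[\psi]=t^{-3}\int_0^ts^2\psi(s)\,ds$. Then $\dot z=tS[f-Az]=O(t)$, and

$$\ddot z+Az=f-2S[f-A(0)z]+2S[Bz]. \tag{19}$$

We take $\xi=\phi z$, where $\phi$ is a fixed cutoff equal to one near $t=0$ and to zero near the ends. There is a $\tau>0$, independent of $\Lambda$, such that $\phi=1$ and $|z|\le2$ for $|t|\le\tau$. On this interval $|x-x_0|\le\Lambda t^2$. Hence

$$|Bz|\le C_0\min(1,\Lambda t^2),\qquad \left|\tfrac d{dt}S[Bz]\right|=\frac{|Bz-3S[Bz]|}{|t|}\le\frac{2C_0\min(1,\Lambda t^2)}{|t|},$$

with $C_0$ independent of $\mu$. The other terms of (19) are bounded in $C^1$.

For $|t|\ge\tau$, put $\psi=\phi/t$. Then $\ddot\xi+A\xi=(\psi\dot F+2\dot\psi\ddot x+\ddot\psi\dot x)/\Lambda$, which is also bounded in $C^1$. Altogether,

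$$\|\ddot\xi+A\xi\|^2\le C_1\sqrt\Lambda+O(1),$$

with $C_1$ independent of $\mu$.

Next, $G''(x)[\xi,\xi]=\phi^2\dot Bz/(\Lambda t)$. The derivatives of $\phi$, $\lambda/\Lambda$, and $z$ are $O(t)$, and $B$ is bounded. Integration by parts gives

$$\int\lambda\cdot G''(x)[\xi,\xi]\,dt=\int\frac{\phi^2}{t^2}\,\frac\lambda\Lambda\cdot Bz\,dt+O(1).$$

We substitute $t=s/\sqrt\Lambda$. Since $x(s/\sqrt\Lambda)\to x_0+s^2e/2$, dominated convergence shows that the right side is $(\mu\cdot\mathcal A+o(1))\sqrt\Lambda$. This proves (8).

**Appendix 2**

Let $x$ be critical with amplitude at most $\delta$. Put $\gamma=T\delta^{2k}$ at an equilibrium of order $k$, and $\gamma=0$ at a linearizable one. We show that $x$ is the only optimal trajectory when $\delta$ and $\gamma$ are small.

*The multiplier.* Consider a subinterval whose length $\ell$ is at most a fixed number. Let $\chi$ be $\beta$ with its argument rescaled to this subinterval, and let $\bar\lambda=\max(|\lambda|+\ell|\dot\lambda|)$ there. Then

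$$c\,\ell\bar\lambda^2\le\int\chi|\lambda|^2dt=\int F\cdot(\varepsilon-\alpha\partial_t^2)(\chi\lambda)\,dt\le C\delta\bar\lambda/\ell. \tag{20}$$

Both inequalities use $|\ddot\lambda|\le C|\lambda|$. If the first failed, rescaling and compactness would give a nonzero function that satisfies this differential inequality and vanishes on an interval, contrary to Gronwall's inequality. We conclude that $\bar\lambda\le C\delta/\ell^2$.

*Bounded durations.* Suppose $T\le T_0$, where $T_0$ is fixed. Since $|u|\le C\delta$, we have $\|u\|^2=\int\lambda\cdot u\,dt\le C\delta^2/T$. By (5) and (6), a competitor of no greater cost has state $O(\delta)$. Gronwall's inequality then gives $|\xi|\le CT\|h\|_1\le CT^{3/2}\|h\|$. The integral in (4) is at most $C\delta T^2\|h\|^2$ in absolute value. For small $\delta$ this forces $h=0$, and so $\xi=0$.

*Long durations.* Now let $T\ge T_0$. We use (20) only with $\ell=1$, so the constants do not depend on $T_0$. In the rotating coordinates $\zeta_j=e^{i\omega_jt}w_j$, equation (1) becomes

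$$\dot\zeta=\mathcal R(t,\zeta)+B(t,\zeta)F. \tag{21}$$

Here $B$ and its $\zeta$-derivatives are bounded, and $|\partial_\zeta^m\mathcal R|\le C|\zeta|^{2k+1-m}$ for $m\le2$. In the linearizable case $\mathcal R=0$.

Every solution of $\ddot\xi+G'(x)\xi=h$ satisfies $\frac d{dt}(\lambda\cdot\dot\xi-\dot\lambda\cdot\xi)=\lambda\cdot h$. Let $p$ be the covector $(-\dot\lambda,\lambda)$ expressed in the coordinates $\zeta$. Then

$$\dot p=-(\mathcal R_\zeta+B_\zeta F)^{\mathrm T}p,\qquad \lambda=B^{\mathrm T}p,$$

and $|p|$ is comparable to $|\lambda|+|\dot\lambda|$. Put $\bar p=\max|p|$, so that $\bar p\le C\delta$. The maximum principle for $\varepsilon u-\alpha\ddot u=\lambda$, followed by interpolation, gives $|u|+|\dot u|\le C\bar p$. We claim that

$$\bar p\le C\delta/T. \tag{22}$$

We may assume $\bar p>0$. Fix a small $\eta>0$. Choose an interval $\mathcal I$ of length $\ell=\min(T,\eta/\bar p)$ on which $p$ takes a value $p_0$ of norm $\bar p$. For small $\delta$ we have $\ell\ge T_0$. On $\mathcal I$,

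$$|p-p_0|\le C(\gamma+\delta+\eta)\bar p.$$

Applying the first inequality of (20) on unit subintervals, and then integrating by parts, we find

$$c\bar p^2\ell\le\int_{\mathcal I}|\lambda|^2dt=(u,\lambda)_{\mathcal I}+O(\bar p^2)\le C\bar p\sqrt\ell\,\|u\|_{\mathcal I}+C\bar p^2.$$

For large $T_0$ this gives $\int_{\mathcal I}\lambda\cdot u\,dt=\|u\|_{\mathcal I}^2+O(\bar p^2)\ge c\bar p^2\ell$.

Now multiply (21) by $p_0$ and integrate over $\mathcal I$. The terms containing $\dot\zeta$, $\mathcal R$, and $F_0$ are $O(\bar p\delta)$. Therefore

$$C\bar p\delta\ge\int_{\mathcal I}B^{\mathrm T}p_0\cdot u\,dt\ge\left(c-C(\gamma+\delta+\eta)\right)\bar p^2\ell.$$

Thus $\bar p\ell\le C\delta<\eta$. This forces $\ell=T$ and proves (22).

It follows that $\|u\|^2\le C\delta^2/T$. Let a competitor of no greater cost have force $F+h$. By (5) and (6), $\|F+sh\|_1\le C\delta$ for $0\le s\le1$. The solutions $\zeta^s$ with these forces and the given initial state are therefore $O(\delta)$. Differentiating (21) twice in $s$ and applying Gronwall's inequality gives

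$$|\partial_s\zeta^s|\le C\|h\|_1,\qquad |\partial_s^2\zeta^s|\le C(1+\gamma/\delta)\|h\|_1^2.$$

The function $e(s)=p(T)\cdot\zeta^s(T)$ has $e(0)=e(1)$ and $e'(0)=\int\lambda\cdot h\,dt$. By (22) and $\|h\|_1^2\le CT\|h\|^2$, we have $|e''|\le C(\delta+\gamma)\|h\|^2$. The excess cost of the competitor is thus

$$\|h\|^2+2e'(0)\ge\left(1-C(\delta+\gamma)\right)\|h\|^2,$$

and again $h=0$.

**Appendix 3**

We prove (15). Put $m(r)=\langle X\rangle$. Since $P$ is even, (13) gives

$$m=\frac1{2\pi}\int_0^{2\pi}(yP)'\,d\phi,\qquad \langle X^2\rangle=\frac{r^2}2+Q,\qquad Q=\frac1{2\pi}\int_0^{2\pi}(yP^2)'\,d\phi,$$

with the integrands evaluated at $y=r\cos\phi$. Hence $|m|\le C\min(r^2,r)$ and $|Q|\le C\min(r^4,r^2)$. With $W=m^2-Q$, the variance of $X$ is $r^2/2-W$.

For every periodic $\psi$, completing the square gives

$$b/2\ge2\langle X_r\psi\rangle-\varepsilon\langle\psi^2\rangle-\alpha\langle\psi_\theta^2\rangle.$$

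We choose $\psi=(X-m)/r+m'/\varepsilon$. The three terms on the right are

$$2\langle X_r\psi\rangle=1-\frac{W'}r+\frac{2m'^2}\varepsilon,\qquad \varepsilon\langle\psi^2\rangle=\frac\varepsilon2-\frac{\varepsilon W}{r^2}+\frac{m'^2}\varepsilon,\qquad \alpha\langle\psi_\theta^2\rangle=\frac\alpha2.$$

Since $\alpha+\varepsilon=1$, we obtain

$$\frac{b-1}{2r^2}\ge\frac{m'^2}{\varepsilon r^2}-(3-\varepsilon)\frac W{r^4}-\left(\frac W{r^3}\right)'.$$

Expanding $(m'/r-3m/(2r^2))^2\ge0$, as in Hardy's inequality, gives $m'^2/r^2\ge\frac94m^2/r^4+\frac32(m^2/r^3)'$. Therefore

$$\frac{b-1}{2r^2}\ge\frac{(3-2\varepsilon)^2}{4\varepsilon}\,\frac{m^2}{r^4}+(3-\varepsilon)\frac Q{r^4}+\left(\frac{3m^2-2\varepsilon W}{2\varepsilon r^3}\right)'.$$

The first term on the right is nonnegative. The quantity differentiated in the last term vanishes at zero and at infinity. Finally, Fubini's theorem and integration by parts give

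$$\int_0^\infty\frac Q{r^4}\,dr=\frac2\pi\int_0^{\pi/2}\cos^3\phi\,d\phi\int_0^\infty\frac{(yP^2)'}{y^4}\,dy=\frac{16}{3\pi}\int_0^\infty\frac{P^2}{y^4}\,dy.$$

Since $3-\varepsilon>2$, this proves (15).

**Appendix 4**

We prove (16) and (17). Differentiating $X_\theta^2+2V(X)=r^2$ in $r$ gives

$$X_\theta X_{r\theta}-X_{\theta\theta}X_r=r. \tag{23}$$

Consequently $\langle X_\theta X_{r\theta}\rangle=-\langle X_{\theta\theta}X_r\rangle=r/2$.

For (16), given the curve $(r(s),\vartheta(s))$, define

$$f(s,\theta)=\Gamma\left[\frac{2r'}{ra}X_\theta-\frac{2r\vartheta'}bX_r\right].$$

Since $X_\theta$ is odd and $X_r$ is even in $\theta$, we have

$$\langle fX_\theta\rangle=rr',\qquad \langle fX_r\rangle=-r\vartheta',\qquad \langle\varepsilon f^2+\alpha f_\theta^2\rangle=2\left(r'^2/a+r^2\vartheta'^2/b\right).$$

Let $Y(s,\theta)$ solve

$$Y_{\theta\theta}+V''(X)Y=f-2r'X_{r\theta}-2\vartheta'X_{\theta\theta}$$

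with zero initial values at $\theta=0$. The right side is orthogonal to the periodic homogeneous solutions $X_\theta$ and $X_r$, so $Y$ is periodic. Set

$$x(t)=X(r(s),\theta)+Y(s,\theta)/T,\qquad s=t/T,\quad \theta=t+\vartheta(s).$$

Direct differentiation gives $F=f/T+O(T^{-2})$ and $\dot F=f_\theta/T+O(T^{-2})$. Averaging over the fast phase yields $TJ\to2E$.

Near both ends, $x$ is a free oscillation with $r=R$, and its total phase is $T+\vartheta(1)$. The mirror image has total phase $T-\vartheta(1)$. The two differ by a nonzero multiple of $2\pi$, so the boundary data agree.

For (17), we may assume that $TJ$ is bounded, and hence that $\|F\|_1$ is bounded. In the coordinates $(x,\dot x)=(X,X_\theta)$, equation (23) gives

$$\dot r=X_\theta F/r,\qquad \dot\theta=1-X_rF/r.$$

Take a smooth $\chi(r)$ with values in $[0,1]$ and compact support in $(0,R)$. Put

$$\sigma_\chi(r)=\int_0^r\frac\chi{\sqrt a}\,dr,\qquad U=\frac{\chi\,\Gamma X_\theta}{r\sqrt a}.$$

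Along the trajectory, $\frac d{dt}\sigma_\chi=(\varepsilon U-\alpha U_{\theta\theta})F$ and $\frac d{dt}U_\theta=U_{\theta\theta}+O(|F|)$. We integrate by parts separately before and after the passage through $(0,0)$. The Cauchy-Schwarz inequality then gives

$$2\sigma_\chi(R)\le J^{1/2}\left(\int_0^Te\,dt\right)^{1/2}+O(J),\qquad e=\varepsilon U^2+\alpha U_\theta^2.$$

Now $\langle e\rangle=\chi^2/2$, and $e-\langle e\rangle=S_\theta$ for a smooth, compactly supported function $S$ of the state. Since $\dot S=S_\theta+O(|F|)$, we have $\int e\,dt\le T/2+O(1)$. Hence $TJ\ge8\sigma_\chi(R)^2-o(1)$. Letting $\chi$ increase to one on $(0,R)$ proves (17).

**Appendix 5**

We prove Theorem 4. The Birkhoff normal form of an analytic system with one degree of freedom converges. [18] There is thus a local coordinate $w=x+i\dot x+\cdots$ in which the free motion is $\dot w=-i\Omega(I)w$, with $I=|w|^2/2$ and $\Omega'(0)=-3/8$. The energy is an increasing function of $I$, and under a force $\left|\frac d{dt}|w|\right|\le C|F|$.

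With $\kappa=\sqrt{\varepsilon/\alpha}$, the data (18) give

$$F_0(t)=G_{sw}(d)\,\frac{\sinh\kappa(t-T/2)}{\sinh(\kappa T/2)}.$$

Let $x_-$ be the motion with force $F_0$ and the initial data in (18). Then $x_+(t)=-x_-(T-t)$ has the same force and the final data in (18). Let $w_\pm$ be the corresponding curves of states.

As $d\to0$, the function $e^{it}w_-/d$ converges on bounded intervals to $-1-i\int_0^te^{(i-\kappa)s}ds$. The modulus of this limit tends to $\varrho=\kappa/\sqrt{1+\kappa^2}>0$ as $t\to\infty$. Since $F_0$ decays exponentially away from the ends, we can fix $t_1$, independent of $K$, such that for small $d$

$$0.8\,\varrho d\le|w_\pm|\le1.2\,\varrho d\quad\text{on }[t_1,T-t_1],$$

and such that $F_0$ changes $|w|$ by at most $\varrho d/10$ on this interval.

Suppose a trajectory has $\|u\|^2\le cd^2/T$, where $c$ is small and independent of $K$. Then $\|u\|_1\le C\sqrt c\,d$. By Gronwall's inequality, $w(t_1)$ is within $\varrho d/10$ of $w_-(t_1)$, and $w(T-t_1)$ is within $\varrho d/10$ of $w_+(T-t_1)$. Between these times, $|w|\ge\varrho d/2$. We join the ends of this arc to $w_-(t_1)$ and $w_+(T-t_1)$ by straight segments. The total change of argument along the resulting curve is a label.

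On $[T/4,3T/4]$, the curves $w_\pm$ differ in $C^3$ by $O(e^{-\kappa T/5})$ from the free motions through $w_\pm(T/2)$. By symmetry, these free motions have the same action $I_0$, which is of order $d^2$. We connect them as in (12), using

$$I=I_0+\frac qT\beta(t/T),\qquad \frac d{dt}\arg w=-\Omega(I).$$

For $K$ large compared with $M$, the phase gained is monotone in $q$ on $|q|\le CM$, with slope close to $-3/8$. There are therefore $M$ values of $q$ in this range that make the connection, with consecutive numbers of turns. The defects and their first two derivatives are at most $CMd/(KT)$.

We lift these curves and join them to $x_\pm$ by cutoffs near $T/4$ and $3T/4$. This gives $M$ trajectories with data (18), distinct labels, and

$$\|u\|^2\le\left(CM^2/K^2+o(1)\right)d^2/T.$$

For large $K$, equation (5) and Lemma 1(i) give $M$ local minima.

Each connecting curve has the form $d\,e^{-it}Z(t/T)$, with $Z$ bounded in $C^3$ as $d\to0$. Their convex combinations therefore have defect $O(d/T)$, and they give a path on which $\|u\|^2=O(d^2/T)$. Lemma 1(ii) gives a saddle. By (6), all these trajectories have amplitude $O(d)$. ∎
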